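\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dif}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\URGE}{\texttt{URGE}}
\newcommand{\PURGE}{\texttt{PURGE}}

\title{Derivative-Free Inference-Time Scaling for Diffusion Models at a Cost\\ Linear in the Guidance Error via Proximal Sampling on Path Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Girsanov path weights remove the bias of a guided diffusion sampler without derivatives, but only in the limit of many particles. If the guided and reward-tilted path measures are $D$ nats apart, importance resampling needs about $e^D$ trajectories, and $D$ typically grows linearly with the dimension $d$. We show that the same weights can remove the bias at a cost \emph{linear} in $D$. Our algorithm, \PURGE, keeps one trajectory, perturbs its driving noise, and accepts a perturbation by comparing two weights. Suppose the guided and Doob-transformed drifts are one-sided Lipschitz and the guidance error is Lipschitz. Then \PURGE\ reaches total variation error $\varepsilon$ with $\widetilde O(1+D+H)$ rollouts, where $H=O(d)$ measures the Jacobian of the guidance error. It needs no convexity, exact score, value function or derivative. We prove that every derivative-free method needs $\Omega(D)$ evaluations, and that the stability assumption cannot be dropped. For a fixed $K$-step sampler, we also give a variant with zero bias and a polynomial expected number of rollouts.
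\end{abstract}

\section{Introduction}

A diffusion model generates data by simulating a stochastic differential equation (SDE) with a learned drift $v$. Inference-time scaling spends extra computation to sample the reward-tilted law $q\propto p_{\rm data}e^{r}$ without retraining. The exact solution adds to $v$ the gradient of a value function, through Doob's $h$-transform. That function is unknown, so in practice one adds a heuristic guidance field $g$, and the samples are biased.

Wang et al.~\cite{urge} asked whether this bias can be removed when the guidance is suboptimal. Their method \URGE\ attaches a Girsanov weight to each guided trajectory and resamples. The weight involves no derivative of the model or of the terminal reward, and the method is consistent as the number of particles and the number of steps grow.

Consistency leaves the cost open. Let $D$ be the Kullback--Leibler divergence of the target path measure from the guided one. Importance sampling needs about $e^D$ trajectories~\cite{cd}. The finite-sample guarantees for sequential Monte Carlo (SMC), backtracking and independence Metropolis--Hastings are also exponential in some measure of the guidance error (Table~\ref{tab}). They are polynomial only when the error of the \emph{whole sample} is at most logarithmic. A guidance that makes a small error in each of $d$ coordinates has $D\asymp d$. This raises the following question.

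\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering\textbf{Can derivative-free path weights correct a guidance error that grows with the dimension, at polynomial cost?}}}
\end{center}

Some structure is needed, since the worst case is exponential~\cite{zhulu,vence}. We show that stability of the dynamics is enough. Our starting point is that the \URGE\ weight equals, up to a constant, the likelihood ratio of the ideal fine-tuned model to the guided model. It therefore gives oracle access to the density of the noise that makes the guided sampler exact. When the fine-tuned model is stable, this density satisfies a log-Sobolev inequality, and it can be explored by local moves. We call the resulting algorithm \PURGE\ (\textbf{P}roximal \URGE).

\paragraph{Earlier work.}
Markov chains on the driving noise are an established idea. Examples include the preconditioned Crank--Nicolson algorithm~\cite{cotter}, its use with guided proposals and Girsanov weights~\cite{vdms}, and source-space sampling for flow models~\cite{ess}. Explicit mixing bounds are known for convex potentials~\cite{alpw}. Our chain is the proximal sampler~\cite{lst,ccsw}, with the two-point rejection step of~\cite{fyc}.

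That Lipschitz drifts yield Lipschitz transport maps, and hence functional inequalities, is also known~\cite{ms}. Related smoothness assumptions have been used to sample explicit non-log-concave densities~\cite{huang,hlsz}. For Gaussian tilts by a globally Lipschitz function, Vence-Nogueira~\cite{vence} gives a dimension-free exact rejection step and determines the exponential worst-case cost. With exact scores, linear rewards and some low-rank rewards are tractable~\cite{mrr}.

These results do not cover the \URGE\ weight. Its logarithm contains an It\^o integral, so in general it is neither concave nor Lipschitz in the noise, and the chain starts $\Theta(D)$ nats from its target. Our main estimate controls the gradient of the log-weight outside a set of probability $e^{-\Theta(D)}$ while losing only a constant factor. This is what makes the cost linear in $D$.

\paragraph{Contribution}
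\begin{itemize}
\item \textbf{Linear cost.} For stable dynamics, $\widetilde O(1+D+H)$ rollouts suffice, uniformly in the time grid (Theorem~\ref{thm:main}). Here $D$ is the actual divergence that governs importance sampling. To our knowledge, this is the first polynomial guarantee for correcting a guidance error of order $d$ in a black-box nonlinear diffusion.
\item \textbf{Only the target needs to be stable.} If the ideal fine-tuned model has a Lipschitz drift, inference-time computation can replace fine-tuning, however unstable the base model is (Corollary~\ref{cor}).
\item \textbf{Lower bounds.} Derivative-free methods need $\Omega(D)$ evaluations, even when given the exact value function. A polynomial dependence on the expansion factor of the flow is necessary, even with derivatives (Theorem~\ref{thm:lower}).
\item \textbf{Zero bias.} For a fixed $K$-step sampler, the tilted law can be sampled exactly with polynomially many rollouts in expectation (Theorem~\ref{thm:exact}).
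\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Method} & \textbf{Quantity that controls the guarantee} & \textbf{Dependence}\\
\midrule
Importance resampling~\cite{cd} & $D$ & exponential\\
SMC~\cite{zhulu} & accumulated Bellman error & exponential\\
SMC~\cite{golowich} & $\log(1+\chi^2)$ of the intermediate targets & exponential\\
Backtracking~\cite{vgb} & uniform error of the log-value & exponential\\
Stein guidance with Metropolis~\cite{stein} & range of the log-value & bounded range assumed\\
\midrule
\PURGE, for stable dynamics & $D+H$ & linear, up to logarithms\\
\bottomrule
\end{tabular}
\caption{How the guarantees depend on the quality of the guidance. For product models (Section~\ref{sec:ex}), each quantity in the middle column is typically of order $d$.}
\label{tab}
\end{table}

\section{Methodology: Correcting Guidance by Proximal Steps on the Noise}

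\subsection{Inference-Time Reward-Tilting}

Let $\P$ be the law on $[0,T]$ of
\[
\dif X_t=v(X_t,t)\,\dif t+\dif W_t,\qquad X_0=0\in\R^d .
\]
A scalar noise schedule is removed by a time change. A standard Gaussian initial law is obtained by prepending a drift-free unit interval. The drift need not be a gradient or a true score.

Given a terminal reward $r$, define the value function and the target path measure by
\[
u(x,t)=\log\E_\P\big[e^{r(X_T)}\mid X_t=x\big],\qquad \dif\Q=e^{r(X_T)-u(0,0)}\,\dif\P .
\]
We want to sample $q$, the law of $X_T$ under $\Q$. Under $\Q$ the process has the Doob drift $b^\star=v+\nabla u$, and
\begin{equation}\label{eq:hjb}
\partial_tu+v\cdot\nabla u+\tfrac12\Delta_x u+\tfrac12|\nabla u|^2=0,\qquad u(\cdot,T)=r .
\end{equation}
The guided sampler has drift $b^G=v+g$ and law $\P^G$. The field $g$ is arbitrary: it may be the gradient of a guidance potential, or zero. We define the \emph{guidance error} $\psi=\nabla u-g$. By Girsanov's theorem,
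\[
\KL(\Q\,\|\,\P^G)=\tfrac12\,\E_\Q\int_0^T|\psi(X_t,t)|^2\,\dif t .
\]

\subsection{Path Perspective: The Weight as a Likelihood Ratio}

Along a guided path driven by $W$, It\^o's formula and \eqref{eq:hjb} give
\begin{equation}\label{eq:key}
r(X_T)-\int_0^Tg\cdot\dif W-\frac12\int_0^T|g|^2\dif t
\;=\;u(0,0)+\int_0^T\psi\cdot\dif W-\frac12\int_0^T|\psi|^2\dif t .
\end{equation}
The left side is the \URGE\ log-weight of the full path, and the algorithm can evaluate it. The right side depends on the path only through the unknown error $\psi$, and we use it in the analysis.

\subsection{\PURGE\ Implementation}

Fix $K$ steps, and let $\Delta=T/K$ and $t_k=k\Delta$. Let $\gamma$ be the standard Gaussian law of $\xi=(\xi_0,\dots,\xi_{K-1})\in(\R^d)^K$. A \emph{rollout} at $\xi$ computes, from $X_0=0$,
\begin{align}
X_{k+1}&=X_k+\Delta\,b^G(X_k,t_k)+\sqrt\Delta\,\xi_k,\label{eq:euler}\\
F(\xi)&=r(X_K)-\sum_{k<K}\Big(\sqrt\Delta\,g(X_k,t_k)\cdot\xi_k+\tfrac\Delta2|g(X_k,t_k)|^2\Big).\nonumber
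\end{align}
It uses $K$ values of $v$ and $g$, and one value of $r$. No intermediate reward is needed.

\begin{algorithm}[h]
\caption{\PURGE}\label{alg}
\begin{algorithmic}[1]
\REQUIRE step size $\beta\in(0,1)$, number of iterations $m$, and $\rho=\sqrt{1-\beta^2}$.
\STATE Draw $\xi\sim\gamma$.
\FOR{$j=1$ to $m$}
\STATE $y\gets\rho\xi+\beta Z$, with a fresh $Z\sim\gamma$.
\REPEAT
\STATE $\xi'\gets\rho y+\beta Z'$ and $\xi''\gets\rho y+\beta Z''$, with fresh $Z',Z''\sim\gamma$.
\STATE Accept with probability $\min\{1,\exp(F(\xi')-F(\xi'')-1)\}$.
\UNTIL{accepted}
\STATE $\xi\gets\xi'$.
\ENDFOR
\STATE \textbf{return} $X_K(\xi)$.
\end{algorithmic}
\end{algorithm}

Each iteration partly forgets the noise and then redraws it, approximately, from its conditional law under the target. Unlike resampling, this can revise the early part of a trajectory in the light of its final reward.

\section{Theoretical Analysis: Linear Cost and Its Optimality}\label{sec:theory}

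Throughout, $C$ and $c$ denote positive universal constants. The first assumption affects only the size of the time grid.

\begin{assumption}[Regularity]\label{as:reg}
The function $u$ is finite and belongs to $C^{2,1}(\R^d\times[0,T])$. For some $M\ge1$, each $f\in\{v,g,\nabla u\}$ is $C^1$ in $x$ and satisfies
\[
|f(0,t)|\le M,\qquad \|\nabla f\|_\op\le M,\qquad |f(x,t)-f(x,t')|\le M(1+|x|)|t-t'|^{1/2}.
\]
\end{assumption}

The last condition is used only within grid cells, so jumps at grid times are allowed.

\begin{assumption}[Stability]\label{as:stab}
For some $\lambda\ge0$ and both $b\in\{b^G,b^\star\}$,
\[
\langle b(x,t)-b(x',t),\,x-x'\rangle\le\lambda|x-x'|^2 .
\]
Moreover, $\|\nabla\psi\|_\op\le L$ and $\|\nabla\psi\|_F\le L_F$.
\end{assumption}

One can always take $L_F=L\sqrt d$. The \emph{size} of $\psi$ is not restricted. We set
\[
\Gamma=2Te^{\lambda T},\qquad a=1+L\Gamma,\qquad H=(L_F\Gamma)^2 .
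\]

\begin{theorem}[Linear cost]\label{thm:main}
Suppose Assumptions~\ref{as:reg} and~\ref{as:stab} hold. Let $D\ge\KL(\Q\|\P^G)$, $\varepsilon\in(0,\frac12)$ and $s=C\log\big(a(2+D+H)/\varepsilon\big)$. There are explicit $\beta$ and $m$, and a number $K_0$ polynomial in $d,M,T,e^{\lambda T},L,L_F,D$ and $1/\varepsilon$, with the following property. For every $K\ge K_0$, the output of \PURGE\ is within total variation $\varepsilon$ of $q$, and the expected number of rollouts is at most
\[
C\,a^2\big(H+a^8(D+s)\big)\,s^2 .
\]
\end{theorem}

For bounded $\lambda,L,T$ this is $\widetilde O(1+D+H)$, and the dimension enters only through $D$ and $H$. Better guidance lowers the cost, down to $\operatorname{polylog}(1/\varepsilon)$ rollouts for perfect guidance. We may also cancel the base drift altogether.

\begin{corollary}[Only the target matters]\label{cor}
Suppose $v$ and $\nabla u$ satisfy Assumption~\ref{as:reg}, and $b^\star$ is $L$-Lipschitz with one-sided constant $\lambda\ge0$. Then \PURGE\ with $g=-v$ reaches error $\varepsilon$ with an expected
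\[
\widetilde O\Big(a^{10}\Big(d+\E_\Q\int_0^T|b^\star|^2\dif t\Big)\Big)
\]
rollouts. The base model enters only through the polynomial dependence of $K_0$ on $M$.
\end{corollary}

This is Theorem~\ref{thm:main} with $b^G=0$, $\psi=b^\star$ and $H\le da^2$. The next result shows that neither the factor $D$ nor the dependence on $e^{\lambda T}$ can be removed. We allow arbitrary adaptive randomized algorithms and count the worst-case expected number of queries.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $T=1$ and $v=g=0$, and require total variation error at most $1/4$.
\begin{enumerate}
\item[(i)] Let $C\le D\le d/2$. There is a family of instances with $\KL(\Q\|\P^G)=D$ and $\lambda=L=L_F=0$ that requires $cD$ queries to values of $r$. This remains true if values of $u$ can also be queried.
\item[(ii)] Let $d\ge2$. There is a family with $\lambda,D\le Cd$ and with $L,L_F,M$ polynomial in $d$ that requires $c\,2^d$ queries to $r$. This remains true if each query returns all derivatives of $r$.
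\end{enumerate}
\end{theorem}

In particular, for bounded $\lambda,L,T$ and $D\asymp d$, the minimax number of derivative-free rollouts at constant accuracy is $\widetilde\Theta(d)$.

Finally, one may regard the deployed $K$-step sampler itself as the model. Then the bias can be removed completely. Take $g=0$ in \eqref{eq:euler}, let $p_K$ be the law of $X_K$, and let $u_k(x)=\log\E[e^{r(X_K)}\mid X_k=x]$.

\begin{theorem}[Zero bias]\label{thm:exact}
Suppose that $r$ is $B$-Lipschitz, each $v(\cdot,t_k)$ is $L$-Lipschitz, and $u_k\in C^2$ with $\|\nabla^2u_k\|_\op\le L$ for $1\le k\le K$. Suppose also that $L\Delta\le\frac12$. There is an algorithm that accesses the model only through rollouts and returns an exact sample from the law proportional to $p_Ke^r$. Its expected number of rollouts is polynomial in $d$, $K$, $B^2T$ and $e^{LT}$.
\end{theorem}

Without a stability assumption, exact Lipschitz tilting costs $e^{\Theta(B^2)}$ evaluations in the worst case, already for one Gaussian step~\cite{vence}. Theorem~\ref{thm:exact} counts rollouts only. Following~\cite{goebel}, its algorithm has a very rarely used exhaustive branch, whose arithmetic cost we do not bound. All proofs are in the appendices.

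\section{Examples}\label{sec:ex}

\paragraph{Product models in an unknown basis.}
Take any one-dimensional instance satisfying both assumptions; it need not be log-concave. Form $d$ independent copies, add their rewards, and apply an unknown rotation. Then $\lambda$ and $L$ do not depend on $d$, while $D$ and $H$ are $O(d)$. So \PURGE\ needs $\widetilde O(d)$ rollouts.

In contrast, any rule that returns one of $N$ guided samples has output law at most $N$ times the guided law. If the one-dimensional guidance is biased at all, the law of large numbers forces $N\ge e^{\Omega(d)}$. This applies to best-of-$N$, importance resampling and independence Metropolis--Hastings with guided proposals.

\paragraph{Unstable base models.}
Let $\Q$ be a stable diffusion, let $r$ be a smooth reward, and put $\P\propto e^{-r(X_T)}\Q$. The base model $\P$ can have arbitrarily well separated modes. Corollary~\ref{cor} applies whenever Assumption~\ref{as:reg} holds.

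\paragraph{Multimodal targets.}
The proof uses stability only to bound the sensitivity of $\psi(X_t,t)$ to the noise (Theorem~\ref{thm:gauss}). Consider the product of a stable factor and an arbitrary regular factor on which the guidance error does not depend on the state. The rollout bound then holds with the constants $a$ and $H$ of the stable factor, however multimodal the other factor is. Only $K_0$ changes, and it may be computed with $\lambda=2M$.

\section{Conclusion}

For stable dynamics, the weights of \URGE\ suffice to correct $D$ nats of guidance error with a number of rollouts nearly linear in $D+H$, and no derivative-free method can use fewer than order $D$. Our results are theoretical, and we have not optimized the power of $a$ or the grid size. We do not know whether the term $H$ is needed. Theorem~\ref{thm:lower}(ii) shows that stability cannot simply be dropped. It remains open which weaker conditions suffice when the guidance already knows the modes of the target.

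\begin{thebibliography}{99}\small
\bibitem{alpw} C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.}, 2024.
\bibitem{bgl} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{cd} S. Chatterjee, P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 2018.
\bibitem{ccsw} Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem{cotter} S. Cotter, G. Roberts, A. Stuart, D. White. MCMC methods for functions: modifying old algorithms to make them faster. \emph{Statist. Sci.}, 2013.
\bibitem{dlp} V. de la Pe\~na, T. L. Lai, Q.-M. Shao. \emph{Self-Normalized Processes}. Springer, 2009.
\bibitem{fyc} J. Fan, B. Yuan, Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. \emph{COLT}, 2023.
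\bibitem{goebel} A. G\"obel, J. Liu, P. Manurangsi, M. Pappik. Perfect sampling from rapid mixing. Preprint, 2024.
\bibitem{golowich} N. Golowich et al. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.
\bibitem{hlsz} Y. He, Z. Lei, J. Shao, C. Zhang. Improved sampling algorithms and Poincar\'e inequalities for non-log-concave distributions. Preprint, 2025.
\bibitem{hz} Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. \emph{COLT}, 2025.
\bibitem{huang} X. Huang, D. Zou, H. Dong, Y.-A. Ma, T. Zhang. Faster sampling without isoperimetry via diffusion-based Monte Carlo. \emph{COLT}, 2024.
\bibitem{ess} A. Kalaivanan, Z. Zhao, J. Sj\"olund, F. Lindsten. ESS-Flow: training-free guidance of flow-based models as inference in source space. Preprint, 2025.
\bibitem{lst} Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
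\bibitem{vdms} F. van der Meulen, M. Schauer. Bayesian estimation of discretely observed multi-dimensional diffusion processes using guided proposals. \emph{Electron. J. Stat.}, 2017.
\bibitem{ms} D. Mikulincer, Y. Shenfeld. The Brownian transport map. \emph{Probab. Theory Related Fields}, 2024.
\bibitem{mrr} A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570.
\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Springer, 1986.
\bibitem{vgb} D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. Preprint, 2025.
\bibitem{vence} R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.
\bibitem{urge} C. Wang, W. Wang, Y. Ren, J. Blanchet, Y. Lu. Simple approximation and derivative free inference-time scaling for diffusion models via sequential Monte Carlo on path measures. arXiv:2605.17850.
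\bibitem{zhulu} Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381.
\bibitem{stein} Y. Zhu, C. Wang, M. Chen, Y. Lu. Stein guidance without gradients: discretization uniform diffusion inference time scaling beyond particle SMC. arXiv:2611.28654.
\end{thebibliography}

\appendix

\section{Mathematical Formulation in Gaussian Space}

\subsection{Standard Facts}

We say that $\pi$ satisfies $\mathrm{LSI}(\kappa)$ if $\operatorname{Ent}_\pi(f^2)\le2\kappa\,\E_\pi|\nabla f|^2$ for all smooth $f$. We use four known facts.

\begin{enumerate}
\item[(F1)] If $f$ is $\ell$-Lipschitz and $\gamma(f\le z)\ge\frac12$, then $\gamma(f>z+\ell\sqrt{2x})\le e^{-x}$ for all $x>0$~\cite{bgl}.
\item[(F2)] An $\ell$-Lipschitz image of $\gamma$ satisfies $\mathrm{LSI}(\ell^2)$. The same holds for Wiener measure, with the Lipschitz constant taken along Cameron--Martin directions. Adding to a log-density a function of oscillation $\omega$ multiplies the LSI constant by at most $e^\omega$~\cite{bgl}.
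\item[(F3)] If $\pi$ satisfies $\mathrm{LSI}(\kappa)$, then for all $\nu$ and $\tau>0$, by the forward step of~\cite{ccsw},
\[
\KL\big(\nu*\mathcal N(0,\tau I)\,\|\,\pi*\mathcal N(0,\tau I)\big)\le\KL(\nu\|\pi)/(1+\tau/\kappa).
\]
\item[(F4)] If $f$ is $C^1$ or Lipschitz and $Z,Z'\sim\gamma$ are independent, then $\E e^{t(f(Z)-f(Z'))}\le\E e^{2t^2|\nabla f(Z)|^2}$. This is the Maurey--Pisier inequality~\cite{pisier}, with its constant rounded up.
\end{enumerate}

Write $\mu_y=\mathcal N(\rho y,\beta^2I)$. If $\xi\sim\gamma$ and $Y=\rho\xi+\beta Z$, then $Y\sim\gamma$ and $\xi\mid Y\sim\mu_Y$. If instead $\xi\sim\pi\propto e^f\gamma$, the conditional law of $\xi$ is proportional to $e^f\mu_Y$.

The \emph{ideal chain} for $\pi$ is Algorithm~\ref{alg} with its inner loop replaced by an exact draw from this conditional law. It leaves $\pi$ invariant. Suppose $\pi$ satisfies $\mathrm{LSI}(\kappa)$ with $\kappa\ge1$. By (F3) with $\tau=\beta^2/\rho^2$ and data processing, the law $\nu_j$ of the ideal chain satisfies
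\begin{equation}\label{eq:contract}
\KL(\nu_j\|\pi)\le e^{-j\beta^2/(2\kappa)}\,\KL(\nu_0\|\pi).
\end{equation}

\subsection{The Inner Loop}

\begin{lemma}\label{lem:inner}
For every $F$ and $y$, each trial of the inner loop succeeds with probability at least $1/(2e)$. Let $f$ be measurable and put $U=f(\xi')-f(\xi'')$, with $\xi',\xi''\sim\mu_y$ independent. Suppose $\E e^{t(U-1)}\le\delta$ for some $t\ge1$. Then, for any constant $z$, the accepted point is within total variation
\[
e\,\big(\delta+2\,\E_{\mu_y}[1\wedge|F-f-z|]\big)
\]
of the law proportional to $e^f\mu_y$.
\end{lemma}

\begin{proof}
The difference $F(\xi')-F(\xi'')$ is symmetric, which gives the first claim.

The measure $\sigma(A)=\E[e^{U-1};\,\xi'\in A]$ is proportional to $e^f\mu_y$. Its mass is at least $1/e$, by Cauchy--Schwarz. Replacing $e^{U-1}$ by $1\wedge e^{U-1}$ removes mass $\E(e^{U-1}-1)_+\le\E e^{t(U-1)}\le\delta$. The map $x\mapsto1\wedge e^x$ is $1$-Lipschitz with values in $[0,1]$. So replacing $f$ by $F$ changes the measure by at most $2\E_{\mu_y}[1\wedge|F-f-z|]$ in $L^1$. Finally, the normalized versions of two measures $\sigma,\sigma'$ are within total variation $\|\sigma-\sigma'\|_1/\|\sigma\|_1$.
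\end{proof}

\subsection{Predictable Tilts of Gaussian Measure}

Let $\Psi:(\R^d)^K\to(\R^d)^K$ be $C^1$ and \emph{predictable}, meaning that its $k$-th block depends only on $\xi_0,\dots,\xi_{k-1}$. The map $\xi\mapsto\zeta=\xi-\Psi(\xi)$ is a triangular bijection, with inverse $\xi(\zeta)$. The law of $\xi(\zeta)$ for $\zeta\sim\gamma$ is
\[
\pi=e^{F^\star}\gamma,\qquad F^\star(\xi)=\Psi(\xi)\cdot\xi-\tfrac12|\Psi(\xi)|^2 .
\]
Put $a=1+\ell$, and assume:
\begin{enumerate}
\item[(a)] $\|\nabla\Psi\|_\op\le\ell$ and $\|\nabla\Psi\|_F^2\le H$ everywhere;
\item[(b)] the map $\zeta\mapsto\Psi(\xi(\zeta))$ is $\ell$-Lipschitz;
\item[(c)] $\pi(|\Psi|^2\le D_0)\ge\frac12$.
\end{enumerate}

\begin{theorem}\label{thm:gauss}
Let $\varepsilon\in(0,\frac12)$ and $s\ge C\log\big(a(2+D_0+H)/\varepsilon\big)$. Set
\begin{gather*}
\delta=e^{-s},\qquad S=24a^4(D_0+s),\qquad I=4H+900a^8(D_0+s),\\
\beta^2=\frac1{8Is},\qquad m=\lceil16a^2Is^2\rceil .
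\end{gather*}
Suppose that, for some constant $z$,
\begin{equation}\label{eq:oracle}
\gamma\big(|F-F^\star-z|>\delta\big)\le e^{-S}\delta^2 .
\end{equation}
Then the final noise $\xi$ of Algorithm~\ref{alg} is within total variation $\varepsilon/2$ of $\pi$. The expected number of evaluations of $F$ is at most $4em$.
\end{theorem}

The key is the third estimate below. In it, $H$ and the tail parameter $x$ appear additively.

\begin{lemma}\label{lem:tails}
For every $x>0$, each of the following probabilities is at most $2e^{-x}$:
\[
\gamma\big(-F^\star>4a^2(D_0+x)\big),\qquad
\pi\big(F^\star>4a^2(D_0+x)\big),\qquad
\gamma\big(|\nabla F^\star|^2>4H+4a^4D_0+16a^4x\big).
\]
\end{lemma}

\begin{proof}
By (b), (c) and (F1), we have $|\Psi|^2\le2D_0+4\ell^2x$ with $\pi$-probability at least $1-e^{-x}$. For $\xi=\xi(\zeta)$, condition (a) gives
\[
|\Psi(\zeta)|\le|\Psi(\xi)|+\ell|\xi-\zeta|=a|\Psi(\xi)| .
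\]
Hence $\gamma(|\Psi|\le a\sqrt{D_0})\ge\frac12$. By (F1) again,
\begin{equation}\label{eq:psi}
\gamma\big(|\Psi|^2>2a^2D_0+4\ell^2x\big)\le e^{-x}.
\end{equation}

Now write
\[
-F^\star=\big(-\Psi\cdot\xi-\tfrac12|\Psi|^2\big)+|\Psi|^2,\qquad
F^\star=\big(\Psi\cdot\zeta-\tfrac12|\Psi|^2\big)+|\Psi|^2 .
\]
By predictability, the exponential of the first bracket has mean one under $\gamma$, and that of the second has mean one under $\pi$. So each bracket exceeds $x$ with probability at most $e^{-x}$. Since $1+4\ell^2\le4a^2$, the first two bounds follow.

For the third, let $J=\nabla\Psi$ and $N=J^\top\xi$. Then $\nabla F^\star=\Psi-J^\top\Psi+N$, so $|\nabla F^\star|\le a|\Psi|+|N|$. If $\ell=0$ then $N=0$, so assume $\ell>0$. The $k$-th block row of $J$ depends only on $\xi_0,\dots,\xi_{k-1}$. Therefore
\[
\E_\gamma\exp\big(w\cdot N-\tfrac12|Jw|^2\big)=1\qquad\text{for every fixed }w .
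\]
Following the method of mixtures~\cite{dlp}, integrate over $w\sim\mathcal N(0,\ell^{-2}\mathrm{Id})$. This gives
\[
\E_\gamma\Big[\det\big(\mathrm{Id}+\ell^{-2}J^\top J\big)^{-1/2}\exp\Big(\tfrac12N^\top(J^\top J+\ell^2\mathrm{Id})^{-1}N\Big)\Big]=1 .
\]
By (a), the determinant is at most $e^{H/\ell^2}$ and the exponent is at least $|N|^2/(4\ell^2)$. Markov's inequality gives $\gamma(|N|^2>2H+4\ell^2x)\le e^{-x}$. Combine this with \eqref{eq:psi} and $|\nabla F^\star|^2\le2a^2|\Psi|^2+2|N|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The bound on the number of evaluations follows from Lemma~\ref{lem:inner}. We may assume $s\ge2$.

\textbf{Step 1: The ideal chain.}
Since $\xi(\zeta)=\zeta+\Psi(\xi(\zeta))$ is $a$-Lipschitz, $\pi$ satisfies $\mathrm{LSI}(a^2)$. Let $s_1=4a^2(D_0+s)$, and let $\nu_0$ be $\gamma$ conditioned on $\{-F^\star\le s_1\}$. By Lemma~\ref{lem:tails}, $\nu_0$ is within $2\delta$ of $\gamma$, and $\nu_0\le2e^{s_1}\pi$. Start the ideal chain from $\nu_0$. Invariance gives $\nu_j\le2e^{s_1}\pi$ for all $j$, and \eqref{eq:contract} gives
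\[
\KL(\nu_m\|\pi)\le(s_1+1)\delta .
\]

\textbf{Step 2: The centers it visits.}
Let $Y_j$ be the point $y$ drawn in iteration $j$ of the ideal chain. Put $s_2=4a^2(D_0+s_1+s)$, so that $s_1+s_2\le S$. Lemma~\ref{lem:tails} gives $\pi(F^\star>s_2)\le2e^{-s_1-s}$, and $\pi\le e^{s_2}\gamma$ off this event. Hence, for every set $A$,
\begin{equation}\label{eq:transfer}
\Pr(Y_j\in A)\le4\delta+2e^S\gamma(A).
\end{equation}
Call $y$ \emph{good} if
\[
\E_{\mu_y}\exp\frac{|\nabla F^\star|^2}{32a^4}\le\exp\frac{I}{32a^4}
\qquad\text{and}\qquad
\mu_y\big(|F-F^\star-z|>\delta\big)\le\delta .
\]
Integrating the third tail bound of Lemma~\ref{lem:tails} gives
\[
\E_\gamma\exp\frac{|\nabla F^\star|^2}{32a^4}\le3\exp\frac{4H+4a^4D_0}{32a^4}.
\]
We have $I\ge4H+4a^4D_0+32a^4(S+s+2)$ and $\int\mu_y\,\gamma(\dif y)=\gamma$. By Markov's inequality and \eqref{eq:oracle}, each of the two conditions fails with $\gamma$-probability at most $e^{-S}\delta$. By \eqref{eq:transfer}, $Y_j$ is good except with probability $8\delta$.

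\textbf{Step 3: The inner loop at a good center.}
Take $t=2s$ and $U=F^\star(\xi')-F^\star(\xi'')$. Then $2t^2\beta^2=s/I\le1/(32a^4)$. By (F4) and Jensen's inequality,
\[
\E e^{tU}\le\E_{\mu_y}e^{(s/I)|\nabla F^\star|^2}\le e^{s}.
\]
So $\E e^{t(U-1)}\le\delta$. By Lemma~\ref{lem:inner}, the inner loop is within $5e\delta\le14\delta$ of the ideal draw.

\textbf{Step 4: Coupling.}
Couple Algorithm~\ref{alg} with the ideal chain until they first differ. They differ initially with probability at most $2\delta$. They first differ in a given iteration with probability at most $22\delta$. By Pinsker's inequality, the total error is at most
\[
2\delta+22m\delta+\sqrt{(s_1+1)\delta/2}.
\]
Both $m$ and $s_1$ are polynomial in $a,D_0,H,s$. So the error is at most $\varepsilon/2$ when $C$ is large enough.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:theory}}

\subsection{Linear Cost}

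\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $\Psi_k(\xi)=\sqrt\Delta\,\psi(X_k(\xi),t_k)$, with $X_k$ as in \eqref{eq:euler}. This map is predictable. Substituting $\xi=\zeta+\Psi(\xi)$ in \eqref{eq:euler} gives
\[
X_{k+1}=X_k+\Delta\,b^\star(X_k,t_k)+\sqrt\Delta\,\zeta_k .
\]
So under $\pi$ the rollout is the Euler scheme for the Doob drift. We verify the hypotheses of Theorem~\ref{thm:gauss}.

\textbf{Step 1: Conditions (a) and (b).}
For $b\in\{b^G,b^\star\}$ we have
\[
\|\mathrm{Id}+\Delta\nabla b\|_\op^2\le1+2\lambda\Delta+4M^2\Delta^2=:\omega^2 .
\]
If $\Delta\le1/(3M^2T)$, then $\omega^K\le2e^{\lambda T}$. Thus, for $j<k$, the block $\partial\Psi_k/\partial\xi_j$ has operator norm at most $2\Delta Le^{\lambda T}$ and Frobenius norm at most $2\Delta L_Fe^{\lambda T}$. The other blocks vanish. There are $K\times K$ blocks, so (a) holds with $\ell=L\Gamma$ and $H=(L_F\Gamma)^2$. The same computation with $b^\star$ in place of $b^G$ gives (b).

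\textbf{Step 2: Moments.}
For $p\ge2$, let $\Theta_p$ denote any quantity bounded by a polynomial in $p,d,M,T,e^{\lambda T}$. Interpolate the Euler scheme for $b\in\{b^G,b^\star\}$ by $\dif X_t=\bar b\,\dif t+\dif W_t$. Here a bar means evaluation at the last grid time and state. The differences $R_k=X_{t_k}-W_{t_k}$ satisfy
\[
|R_{k+1}|\le\omega|R_k|+2M\Delta(1+|W_{t_k}|).
\]
So $\max_k|R_k|\le2M\Gamma(1+\sup_t|W_t|)$. With Assumption~\ref{as:reg}, this gives, for $f\in\{v,g,\nabla u\}$ and all $t$,
\begin{equation}\label{eq:mom}
\|f(X_t,t)\|_{L^p}\le\Theta_p,\qquad \|f(X_t,t)-\bar f\|_{L^p}\le\Theta_p\sqrt\Delta .
\end{equation}

\textbf{Step 3: The target and condition (c).}
By Girsanov's theorem and \eqref{eq:mom}, the interpolated Euler scheme for $b^\star$ has divergence at most $\Theta_2\Delta$ from $\Q$. Take $\Delta$ small enough that the total variation distance is at most $\min\{\varepsilon/2,1/8\}$.

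Under $\Q$, Markov's inequality gives $\int|\psi|^2\dif t\le16D$ with probability at least $7/8$. So the same event has probability at least $3/4$ for the Euler scheme. By \eqref{eq:mom}, for small $\Delta$ we also have $\int|\psi-\bar\psi|^2\dif t\le1$ with probability at least $3/4$. Since $|\Psi|^2=\int|\bar\psi|^2\dif t$, condition (c) holds with $D_0=32D+2$.

\textbf{Step 4: Condition \eqref{eq:oracle}.}
Apply It\^o's formula to $u$ along the interpolated guided scheme, and use \eqref{eq:hjb}. We obtain the discrete form of \eqref{eq:key}:
\[
F-u(0,0)=\int_0^T(\nabla u-\bar g)\cdot\dif W+\int_0^T\Big((\bar v-v)\cdot\nabla u-\tfrac12|\nabla u-\bar g|^2\Big)\dif t .
\]
Subtracting $F^\star=\int\bar\psi\cdot\dif W-\frac12\int|\bar\psi|^2\dif t$ gives
\[
F-F^\star-u(0,0)=\int_0^T(\nabla u-\overline{\nabla u})\cdot\dif W+\int_0^T\Big((\bar v-v)\cdot\nabla u+\tfrac12|\overline{\nabla u}-\bar g|^2-\tfrac12|\nabla u-\bar g|^2\Big)\dif t .
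\]
By \eqref{eq:mom}, H\"older's inequality and the Burkholder--Davis--Gundy inequality, the $L^p(\gamma)$ norm of this difference is at most $\Theta_p\sqrt\Delta$. Take $p=S+2s$, and take $\Delta$ small enough that $\Theta_p\sqrt\Delta\le\delta/e$. Markov's inequality then gives \eqref{eq:oracle} with $z=u(0,0)$.

Both $p$ and $1/\delta$ are polynomial in the stated parameters, so all conditions on $\Delta$ hold for $K\ge K_0$ with $K_0$ polynomial. By Theorem~\ref{thm:gauss}, the output is within $\varepsilon/2$ of the terminal law of the Euler scheme for $b^\star$. By Step 3, it is within $\varepsilon$ of $q$. The expected number of rollouts is $O(m)=O(a^2Is^2)$, which is the stated bound.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose the algorithm makes at most $n$ queries in expectation on every instance of the family. Stop it after $N=\lfloor8n\rfloor$ queries. This adds at most $1/8$ to its error. Let $Y$ be the output.

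\textbf{Part (i).}
Let $r(x)=\theta\cdot x$, with $\theta$ uniform on the sphere of radius $R=\sqrt{2D}$. Then $u(x,t)=\theta\cdot x+D(1-t)$, $\psi=\theta$ and $q=\mathcal N(\theta,\mathrm{Id})$. So the parameters are as claimed, and each query reveals one linear functional of $\theta$.

Under $q$, the event
\[
A=\{\theta\cdot Y\ge R^2/2,\ |Y|^2\le32d\}
\]
has probability at least $7/8$, because $R^2\le d$ and $R$ is large. So the stopped algorithm achieves $A$ with probability at least $1/2$.

If $N+1>d$ we are done. Otherwise treat $Y$ as a last query, and orthonormalize the queries into $w_1,\dots,w_{N+1}$, adding arbitrary new directions when necessary. Given the first $j-1$ answers, the component of $\theta$ orthogonal to $w_1,\dots,w_{j-1}$ is uniform on a sphere in that subspace. By induction, $\E(\theta\cdot w_j)^2=R^2/d$.

On $A$, Cauchy--Schwarz gives $\sum_j(\theta\cdot w_j)^2\ge R^4/(128d)$. By Markov's inequality, $\frac12\le128(N+1)/R^2$. Hence $N+1\ge D/128$.

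\textbf{Part (ii).}
We use a hidden-bump construction, as in~\cite{hz}. The ball of radius $14\sqrt d$ contains at least $2^d$ points $\theta$ at mutual distance greater than $7\sqrt d$, by a volume argument. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Set
\[
r_\theta(x)=100\,d\,\chi\big(|x-\theta|/\sqrt d\big).
\]
These rewards have disjoint supports.

The ball of radius $2\sqrt d$ around $\theta$ has standard Gaussian mass at least $\frac34e^{-98d}$. So $q$ gives probability at least $0.8$ to the support of $r_\theta$, and the stopped algorithm must output a point there with probability at least $0.4$. Until it queries that support, it behaves as it does for $r=0$. A run for $r=0$, together with its output, meets at most $N+1$ supports. Averaging over $\theta$ gives $N+1\ge0.4\cdot2^d$.

It remains to check the parameters. We have $|\nabla r|\le C\sqrt d$ and $\|\nabla^2r\|_\op\le C$. Under the conditional tilted law, $\nabla u=\E\nabla r$ and $\nabla^2u=\E\nabla^2r+\operatorname{Cov}(\nabla r)$. So $\|\nabla^2u\|_\op\le Cd$. The third derivatives of $u$ are polynomially bounded in the same way, and hence so is $\partial_t\nabla u$, by \eqref{eq:hjb}. Finally, $\KL(\Q\|\P)\le\sup r-\inf r=100d$.
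\end{proof}

\subsection{Zero Bias}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $n=dK$. The function $F(\xi)=r(X_K(\xi))$ is $B_0$-Lipschitz, where $B_0=\max\{1,B\sqrt Te^{LT}\}$. It suffices to sample $\pi\propto e^F\gamma$ exactly.

\textbf{Step 1: A log-Sobolev inequality.}
Realize $\sqrt\Delta\,\xi_k$ as the increments of a Brownian motion $W$. For $t\in[t_k,t_{k+1})$, set
\[
Z_t=X_k+\Delta v(X_k,t_k)+W_t-W_{t_k},\qquad
\tilde u_t(z)=\log\E\,e^{u_{k+1}(z+W_{t_{k+1}}-W_t)} .
\]
With $\tau=t_{k+1}-t$, we have $\nabla^2\tilde u_t=\tau^{-2}\Sigma-\tau^{-1}\mathrm{Id}$, where $\Sigma$ is the covariance of the law proportional to $e^{u_{k+1}}\mathcal N(z,\tau\mathrm{Id})$. The Brascamp--Lieb and Cram\'er--Rao inequalities put the spectrum of $\Sigma$ in $[\tau/(1+L\tau),\tau/(1-L\tau)]$. Hence $\|\nabla^2\tilde u_t\|_\op\le2L$.

The process $e^{\tilde u_t(Z_t)}$ is the martingale closed by $e^{r(X_K)}$. So under the tilted law, $\dif W_t=\nabla\tilde u_t(Z_t)\dif t+\dif\widetilde W_t$ for a Brownian motion $\widetilde W$. Shift $\widetilde W$ by a path of Cameron--Martin norm $h$. By Gr\"onwall's inequality, $Z_t$ moves by at most $e^{3LT}\sqrt T\,h$. So $W$ moves by at most $(1+2LTe^{3LT})h$ in that norm. By (F2), $\pi$ satisfies $\mathrm{LSI}(\kappa)$ with $\kappa=(1+2LTe^{3LT})^2$. Put $P=2nB_0\kappa$.

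\textbf{Step 2: A chain that can see only finitely many values.}
Tile $\R^n$ by cubes of side $1/(4B_0\sqrt n)$, and let $\tilde F$ equal on each cube the value of $F$ at its center. Then $|\tilde F-F|\le\frac18$. So $\tilde\pi\propto e^{\tilde F}\gamma$ satisfies $\mathrm{LSI}(2\kappa)$. By Gaussian concentration, $\KL(\gamma\|\tilde\pi)\le B_0^2$.

For a parameter $s\ge C\log P$, run Algorithm~\ref{alg} on $\tilde F$ with $\beta^2=1/(32B_0^2s)$ and $m=\lceil8\kappa s/\beta^2\rceil$. Abort if an inner loop exceeds $6s$ trials, or if any Gaussian vector drawn has norm above $\sqrt n+\sqrt{2s}$.

Let $t=4s$ and $U=\tilde F(\xi')-\tilde F(\xi'')$. For every center $y$, (F4) applied to $F$ gives
\[
\E e^{t(U-1)}\le\exp\big(-\tfrac34t+2t^2\beta^2B_0^2\big)=e^{-2s}.
\]
Combine Lemma~\ref{lem:inner}, \eqref{eq:contract} and a union bound over the abort events. The output is then within $\operatorname{poly}(P,s)e^{-s}\le e^{-s/2}$ of $\tilde\pi$. All proposals lie within radius $(2m+1)(\sqrt n+\sqrt{2s})$. So the run can query only the cubes in a fixed set of size at most $1/\delta$, where $\delta=(Ps)^{-Cn}$.

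\textbf{Step 3: An envelope.}
Call a cube \emph{inner} if its center has norm at most $R_0$, where $R_0^2=C_1(n+B_0^2+\log(1/\delta))$. Define $\hat F=\tilde F+\frac18$ on inner cubes and $\hat F(\xi)=F(0)+B_0|\xi|$ elsewhere. Then $\hat F\ge F$. Let $\sigma\propto e^{\hat F}\gamma$.

By Jensen's inequality, $\int e^F\dif\gamma\ge e^{F(0)-B_0\sqrt n}$. For $C_1$ large, Gaussian tails therefore give
\begin{equation}\label{eq:outer}
\int_{\rm outer}e^{\hat F}\dif\gamma\le\frac\delta{10}\int e^F\dif\gamma .
\end{equation}
It follows that $\tilde\pi(\text{outer})\le e^{1/4}\delta/10$, and that $\sigma(Q)\ge\tilde\pi(Q)/(1+\delta/10)$ for every inner cube $Q$.

Every inner cube has $\tilde\pi(Q)\ge\exp(-C(R_0^2+n\log P))$. Choose $s=C_2(n\log P+B_0^2)$. Since $\log(1/\delta)$ grows only logarithmically in $C_2$, we can take $C_2$ so large that
\[
e^{-s/2}\le\frac\delta{10}\min_{Q\text{ inner}}\tilde\pi(Q).
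\]
For this $s$, the inner cubes belong to the fixed set of Step 2.

Repeat the run of Step 2 until it ends in an inner cube, and let $\nu$ be the law of that cube. Each run succeeds with probability at least $1-\delta/4$. Hence, for every inner cube,
\[
\nu(Q)\le\frac{(1+\delta/10)^2}{1-\delta/4}\,\sigma(Q)\le\frac{\sigma(Q)}{1-\delta}.
\]

\textbf{Step 4: The exact sampler.}
Consider the partition of $\R^n$ into the inner cubes and the outer region. With probability $1-\delta$, draw a cell from $\nu$. With probability $\delta$, evaluate $F$ at the origin and at the centers of all cubes in the fixed set. These values determine both $\nu$ and $\sigma$. Then draw a cell from $(\sigma-(1-\delta)\nu)/\delta$, which is a probability measure by Step 3.

The cell now has exactly its $\sigma$-probability. Draw $\xi$ from $\sigma$ conditioned on that cell, which is an explicit law. Accept it with probability $e^{F(\xi)-\hat F(\xi)}$, and otherwise start again. The accepted point has law $\pi$.

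By \eqref{eq:outer}, the acceptance probability is at least $1/(e^{1/4}+\delta/10)\ge\frac12$. The exhaustive branch contributes $O(1)$ rollouts in expectation. The expected total is therefore
\[
O(m)=O\big(\kappa B_0^2\,(n\log P+B_0^2)^2\big),
\]
which is polynomial in $d$, $K$, $B^2T$ and $e^{LT}$.
\end{proof}

\end{document}
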